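# Stabilization by Periodic Output Feedback: A Solution of Brockett's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Brockett's stabilization problem: for which matrices $(A,B,C)$ does some time-varying gain $K(t)$ make $\dot x=(A+BK(t)C)x$ asymptotically stable? We treat a periodic gain as a stationary one on a state space augmented with the phase, and determine the optimal growth rate $\lambda^*$ of every plant. A plant is stabilizable exactly when $\lambda^*<0$. For a controllable and observable plant of order $n$, we show that $\lambda^*=\operatorname{tr}(A)/n$ if $CB=0$. If $CB\ne0$ and there are two independent inputs or two independent outputs, then $\lambda^*=-\infty$. In the remaining case, $\lambda^*$ is the mean real part of the $\kappa$ rightmost zeros, where $\kappa$ is the first index that satisfies an explicit family of determinant inequalities, and $\lambda^*=-\infty$ if no index does. Finally, we show that this last case is NP-hard and admits no finite algebraic test.

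## I. Introduction

Output feedback deals with the control of a system whose state is only partly observed. For a linear plant with state $x$ and output $Cx$, the simplest controller is memoryless: it multiplies the current output by a gain matrix and applies the result as the input.

A constant gain often fails to stabilize the plant. A controller with a clock can vary its gain periodically, and may succeed although it stores no observation. In 1999, Brockett [2] asked for which $(A,B,C)$ there is a gain $K(t)$ that makes

$$\dot x=(A+BK(t)C)\,x \tag{1}$$

asymptotically stable. We answer this question for every order and any number of inputs and outputs.

Earlier work follows two approaches. Leonov [3] uses slowly switched gains that carry unstable directions into stable ones. Moreau and Aeyels [4] use rapidly oscillating gains and averaging. Piecewise constant periodic gains are studied further in [5]. These works give sufficient conditions in general order. To our knowledge, necessary and sufficient conditions were available only for second-order plants and for special families, mainly of third order; see the monograph [6]. The discrete-time problem, in which a gain can make the transition matrix singular, is treated in [7], [8].

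One of our constructions resembles the treatment of periodic Markov decision processes by Aniket and Chattopadhyay [1]. They attach the phase to the state to obtain a stationary problem, and then exploit the fact that each phase leads only to the next. Liftings of this kind are also classical for periodic linear systems [9]. We apply such a lifting to the controller's clock. A train of short pulses becomes a constant diagonal gain of the augmented system, and its effect reduces to a determinant with one row per phase. This determinant yields both our stabilizing gains and our obstruction to stabilization.

Two ideas are borrowed. Closing gaps between Lyapunov exponents by sending a fast direction into a slow subspace is the method of Bochi and Viana [10]. Bochi and Morris [11] use it to relate the lower spectral radius of a perturbed set of matrices to its first dominated index. Those works may perturb the matrices freely, whereas feedback provides only the directions $BKC$. Invariant sets of subspaces and cones in exterior powers appear in [12], [13].

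Our results are as follows.

- In Section III, we give a procedure that equalizes the exponents of a periodic gain. It finds the optimal rate when $CB=0$, and for every plant with two independent inputs or outputs.
- In Section IV, we find the optimal rate of all remaining plants, which completes the answer to Brockett's question.
- Also in Section IV, we prove that stabilizability is NP-hard to decide and is not a semialgebraic condition, even with one input and one output. Section V gives examples.

## II. Problem Formulation

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. A *gain* is a locally integrable function $K:[0,\infty)\to\mathbb R^{m\times p}$, and $\Phi_K(t)$ is the transition matrix of (1) from time $0$. The plant is *stabilizable* if $\Phi_K(t)\to0$ for some gain. We seek the optimal long-run growth rate

$$\lambda^*=\inf_K\ \limsup_{t\to\infty}\frac1t\log\|\Phi_K(t)\|.$$

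### A. Reduction to periodic gains

A *schedule* is a step function $K$ on an interval $[0,T]$ with $T>0$. Its *monodromy* is $M=\Phi_K(T)$. Let $\Sigma_T$ be the set of monodromies of duration $T$, and let $\Sigma=\bigcup_{T>0}\Sigma_T$. Concatenation makes $\Sigma$ a semigroup. It is path connected, since scaling a schedule to zero joins its monodromy to $e^{TA}$.

If $M$ has eigenvalues $\mu_1,\dots,\mu_n$ in order of decreasing modulus, we define the *exponents* of the schedule and their partial sums by

$$\lambda_i=\frac1T\log|\mu_i|,\qquad s_k=\lambda_1+\dots+\lambda_k.$$

Repeating a schedule periodically gives growth rate $\lambda_1$. Conversely, step functions are dense in $L^1[0,T]$, and $\Phi_K(T)$ depends continuously on $K\in L^1[0,T]$. Hence $\inf\lambda_1\le T^{-1}\log\|\Phi_K(T)\|$ for every gain $K$ and every $T>0$. It follows that

$$\lambda^*=\inf_{\text{schedules}}\lambda_1,\qquad\text{and the plant is stabilizable}\iff\lambda^*<0. \tag{2}$$

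In Kalman coordinates, all the matrices $A+BKC$ are block triangular, and the gain affects only the controllable and observable block. Thus $\lambda^*$ is the larger of the optimal rate of that block and the largest real part of an uncontrollable or unobservable mode. **From now on the plant is minimal**, that is, controllable and observable, with $n\ge1$.

### B. The augmented system

Let $b$ be a column in the range of $B$, and $c$ a row in the row space of $C$. Then $bc=BKC$ for some $K$. A pulse of length $\varepsilon$ and height $\theta/\varepsilon$ in this direction has transition matrix

$$e^{\varepsilon A+\theta bc}\longrightarrow I+\alpha bc\qquad(\varepsilon\to0).$$

We call the limit a *kick*. If $cb=0$, then $\alpha=\theta$ can be any real number. If $cb=1$, then $\alpha=e^\theta-1$ ranges over $(-1,\infty)$.

Apply kicks $I+\alpha_ib_ic_i$ at times $0\le t_1<\dots<t_N<T$, with zero gain in between. Put $\tilde b_i=e^{-t_iA}b_i$ and $\tilde c_i=c_ie^{t_iA}$. The resulting transition matrix lies in the closure of $\Sigma_T$, and equals

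$$e^{TA}X,\qquad X=(I+\alpha_N\tilde b_N\tilde c_N)\cdots(I+\alpha_1\tilde b_1\tilde c_1). \tag{3}$$

We now keep one copy $x_i$ of the state for each phase $i$. In the frame that moves with $e^{tA}$, this augmented system is

$$x_i=x_{i-1}+\tilde b_iy_i,\qquad y_i=\alpha_i\tilde c_ix_{i-1}\qquad(i=1,\dots,N).$$

The time-varying gain has become the constant gain $D=\operatorname{diag}(\alpha_i)$.

Let $\tilde B$ have columns $\tilde b_i$ and $\tilde C$ have rows $\tilde c_i$. Each phase feeds only the next, so $y=D(\tilde Cx_0+Ly)$, where $L_{ij}=\tilde c_i\tilde b_j$ for $i>j$ and $L_{ij}=0$ otherwise. Therefore

$$X=I+\tilde B(I-DL)^{-1}D\tilde C,\qquad\det(I-DL)=1.$$

Let $\Pi$ be any projection, with range $U$. The identity $\det(I+YZ)=\det(I+ZY)$ gives $\det(\Pi X|_U)=\det(I-DL+D\tilde C\Pi\tilde B)$. That is,

$$\det(\Pi X|_U)=\det(I_N+D\Gamma),\qquad
\Gamma_{ij}=\begin{cases}\tilde c_i\Pi\tilde b_j,&i\le j,\\ -\tilde c_i(I-\Pi)\tilde b_j,&i>j.\end{cases} \tag{4}$$

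The right side is affine in the gain of each phase.

## III. Algorithms for Equalizing the Exponents

### A. EQUALIZE algorithm

Let $U$ and $V$ be subspaces of dimensions $k$ and $n-k$. A *connector* for $(U,V)$ is a schedule whose monodromy $G$ satisfies $GU\cap V\ne\{0\}$. We call an index $k\in\{1,\dots,n-1\}$ *free* if every such pair has a connector.

Algorithm 1 looks for a gap between two consecutive exponents. It then inserts a connector between two long runs of the current schedule. One direction that grows fast in the first run grows slowly in the second, which lowers $s_k$.

> **Algorithm 1: EQUALIZE**
>
> **Input:** a schedule, a tolerance $\eta>0$, and $\kappa\le n$ such that $1,\dots,\kappa-1$ are free.
>
> **For** rounds $r=1,2,\dots$:
>
> 1. Choose $k<\kappa$ with $\lambda_k-\lambda_{k+1}>\eta$. If there is none, return the schedule.
> 2. Let $U$ and $V$ be the real spectral subspaces of $M$ for $\mu_1,\dots,\mu_k$ and for $\mu_{k+1},\dots,\mu_n$. Take a connector for $(U,V)$.
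> 3. Replace the schedule by $\ell$ copies of it, then the connector, then $\ell$ more copies. With $\varepsilon_r=2^{-r}\eta/(2n)$, take $\ell$ so large that the new partial sums satisfy
> $$s_j'\le s_j+\varepsilon_r\ \text{ for all }j,\qquad s_n'\ge s_n-\varepsilon_r,\qquad s_k'\le s_k-\eta/2.$$

### B. CONNECT algorithm

When $CB=0$, the kicks can have any real size, and two phases are enough to build a connector.

> **Algorithm 2: CONNECT** (for $CB=0$)
>
> **Input:** subspaces $U,V$ of dimensions $k$ and $n-k$.
>
> 1. If $e^AU\cap V\neq\{0\}$, return the zero schedule on $[0,1]$. Otherwise let $\Pi$ project onto $U$ along $e^{-A}V$, and put $f(G)=\det(\Pi e^{-A}G|_U)$.
> 2. Choose two kicks at times in $(0,1)$ that make the determinant (4) negative.
> 3. Replace the kicks by short pulses, obtaining a schedule $K$ with $f(\Phi_K(1))<0$.
> 4. Return $\theta K$, where $\theta\in(0,1)$ solves $f(\Phi_{\theta K}(1))=0$.

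### C. Analysis

**Theorem 1.** *If $CB=0$, then*
$$\lambda^*=\frac{\operatorname{tr}A}{n}.$$

*Proof.* Given in Appendix A. ∎

When $CB=0$, no gain changes the rate at which volume grows, so $\operatorname{tr}A<0$ is clearly necessary for stabilization. Theorem 1 shows that it is also sufficient, however many unstable poles and zeros the plant has.

### D. Plants with several inputs or outputs

When $CB\ne0$, a constant gain can make the trace as negative as we wish. A second input or output then supplies a loop with $cb=0$, in which we run EQUALIZE.

**Theorem 2.** *If $CB\ne0$ and $\max(\operatorname{rank}B,\operatorname{rank}C)\ge2$, then $\lambda^*=-\infty$.*

*Proof.* Given in Appendix B. ∎

## IV. The Remaining Case: One Loop of Relative Degree One

Suppose that $\operatorname{rank}B=\operatorname{rank}C=1$ and $CB\ne0$. The closed loop is then $\dot x=(A+u(t)bc)x$, with a scalar gain $u$ and $cb=1$. Kicks are now restricted to $\alpha>-1$, and connectors may fail to exist.

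In a basis consisting of $b$ and a basis of $\ker c$, write

$$A=\begin{pmatrix}a&d\\ g&F\end{pmatrix},\qquad h(t)=d\,e^{tF}g. \tag{5}$$

The transfer function $W(s)=c(sI-A)^{-1}b$ satisfies $1/W(s)=s-a-\hat h(s)$, where $\hat h$ is the Laplace transform of $h$. The zeros of $W$ are the eigenvalues $\zeta_1,\dots,\zeta_{n-1}$ of $F$. We order them by decreasing real part and put

$$\sigma_k=\operatorname{Re}\zeta_1+\dots+\operatorname{Re}\zeta_k.$$

We say that $A$ *splits at* $k$ if $k$ of its eigenvalues lie strictly to the right of the other $n-k$. In that case, let $\Pi_k$ be the spectral projection for those $k$ eigenvalues, and define

$$\gamma_k(t)=\begin{cases}c\,e^{tA}\Pi_kb,&t\le0,\\ -c\,e^{tA}(I-\Pi_k)b,&t>0.\end{cases}$$

This function can be read from the partial fraction expansion of $W$.

An index $k\in\{1,\dots,n-1\}$ is *locked* if $A$ splits at $k$ and

$$(-1)^{\delta_1+\dots+\delta_N}\det\Big(\big[\gamma_k(t_i-t_j)\big]_{i,j=1}^N-\operatorname{diag}(\delta)\Big)\ge0 \tag{6}$$

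for all $N\ge1$, all $t_1<\dots<t_N$ and all $\delta\in\{0,1\}^N$.

**Theorem 3.** *If no index is locked, then $\lambda^*=-\infty$. Otherwise*
$$\lambda^*=\frac{\sigma_\kappa}{\kappa},$$
*where $\kappa$ is the smallest locked index. Moreover, for $n\ge2$, index $1$ is locked if and only if $h\ge0$ on $[0,\infty)$, and index $n-1$ is locked if and only if $h\ge0$ on $(-\infty,0]$.*

*Proof.* Given in Appendix C. ∎

Since $\sigma_k/k$ is nonincreasing in $k$, Theorems 1–3 and (2) give the answer to Brockett's question.

**Corollary 4.** *A minimal plant fails to be stabilizable in exactly two cases:*

1. *$CB=0$ and $\operatorname{tr}A\ge0$;*
2. *$\operatorname{rank}B=\operatorname{rank}C=1$, $CB\ne0$, and $\sigma_k\ge0$ for some locked index $k$.*

*Every other minimal plant is exponentially stabilized by a periodic, piecewise constant gain. A general plant is stabilizable if and only if its minimal part is stabilizable and all its uncontrollable or unobservable modes have negative real part.*

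The second case involves infinitely many inequalities. No finite set of polynomial conditions can replace them.

**Theorem 5.** *For plants with one input, one output and rational entries, deciding stabilizability is NP-hard. The set of stabilizable real plants with $n=6$ and $m=p=1$ is not semialgebraic.*

*Proof.* Given in Appendix D. ∎

## V. Examples

The following rates are exact consequences of Theorems 1 and 3. In the first row, $\Delta=\beta^2-a_1\beta+a_0\neq0$.

| Transfer function | Relevant data | $\lambda^*$ |
|---|---|---|
| $\dfrac{s+\beta}{s^2+a_1s+a_0}$ | $h(t)=-\Delta e^{-\beta t}$ | $-\beta$ if $\Delta<0$; $-\infty$ if $\Delta>0$ |
| $\dfrac{s^2+s-2}{s^3+s^2-2s-3}$ | $h(t)=e^t-e^{-2t}$, $\kappa=1$ | $1$ |
| $\dfrac{s^2+s-2}{s^3+s^2-2s+3}$ | $h(t)=e^{-2t}-e^t$, $\kappa=2$ | $-1/2$ |
| $\dfrac{s^2}{s^3+s-1}$ | $h(t)=t-1$, no locked index | $-\infty$ |
| $\dfrac1{(s-1)^{n-1}(s+n)}$, $n\ge3$ | $CB=0$, $\operatorname{tr}A=-1$ | $-1/n$ |

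The first row recovers the known second-order criterion [3], [6]. No constant gain stabilizes any of the last three plants, because the closed-loop characteristic polynomial always has a nonpositive coefficient. Periodic gains stabilize all three. In the last row, one scalar periodic gain overcomes $n-1$ unstable poles.

## VI. Conclusion

We have determined which linear plants can be stabilized by memoryless time-varying output feedback, and at what rate. Apart from uncontrollable and unobservable modes, there are two obstructions: the trace when $CB=0$, and a locked index in a single loop of relative degree one. Our gains may be large and their periods long, and we have not bounded either. It also remains open whether the inequalities (6) are decidable for rational data. For $k=1$ this is the nonnegativity problem for exponential polynomials studied in [14].

## Appendix A: Proof of Theorem 1

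We first construct connectors, then analyse one round of EQUALIZE, and finally sum over the rounds. Lemmas 7 and 8 follow the method of [10], [11], and do not assume $CB=0$.

We write $\rho$ for the spectral radius, and $Y^{(k)}$ for the map induced by a matrix $Y$ on the exterior power $\Lambda^k\mathbb R^n$. Recall that $(YZ)^{(k)}=Y^{(k)}Z^{(k)}$, and that $Y^{(k)}=0$ when $\operatorname{rank}Y<k$. The eigenvalues of $Y^{(k)}$ are the products of $k$ eigenvalues of $Y$ with distinct indices. In particular, $s_k=T^{-1}\log\rho(M^{(k)})$.

### A. Existence of connectors

**Lemma 6.** *If $CB=0$, then every index $k\in\{1,\dots,n-1\}$ is free.*

*Proof.* We check the steps of Algorithm 2. Suppose that it does not stop at Step 1. Then $U$ and $e^{-A}V$ are complementary, so $\Pi$ is defined, and both $\Pi$ and $I-\Pi$ are nonzero.

By minimality, the columns of $e^{-tA}B$ span $\mathbb R^n$ as $t$ varies, and the rows of $Ce^{tA}$ span its dual. We can therefore choose columns $b_1,b_2$ of $B$ and rows $c_1,c_2$ of $C$ such that neither

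$$\Gamma_{12}=c_1e^{t_1A}\Pi e^{-t_2A}b_2\qquad\text{nor}\qquad\Gamma_{21}=-c_2e^{t_2A}(I-\Pi)e^{-t_1A}b_1$$

vanishes identically in $(t_1,t_2)$. Both functions are analytic, so their product is nonzero at some point with $0<t_1<t_2<1$. At these times, (4) gives

$$f(e^AX)=1+\alpha_1\Gamma_{11}+\alpha_2\Gamma_{22}+\alpha_1\alpha_2(\Gamma_{11}\Gamma_{22}-\Gamma_{12}\Gamma_{21}).$$

Since $c_ib_i=0$, both $\alpha_i$ range over $\mathbb R$. If $\Gamma_{11}$ or $\Gamma_{22}$ is nonzero, the expression is negative somewhere on a coordinate axis. Otherwise it equals $1-\alpha_1\alpha_2\Gamma_{12}\Gamma_{21}$, which also takes negative values. This justifies Step 2, and Step 3 follows by continuity.

Since $f(e^A)=1$, the intermediate value theorem provides the number $\theta$ in Step 4. Finally, $f(G)=0$ means that $Gx\in V$ for some nonzero $x\in U$. As $G$ is invertible, the returned schedule is a connector. ∎

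### B. The effect of one round

**Lemma 7.** *Let a schedule have monodromy $M$ and a gap $\delta=\lambda_k-\lambda_{k+1}>0$. Let $G$ be the monodromy of a connector for the spectral subspaces $(U,V)$. As $\ell\to\infty$, the partial sums $s_j'$ of the schedule with monodromy $M^\ell GM^\ell$ satisfy*

$$\limsup s_j'\le s_j\ \text{ for all }j,\qquad s_n'\to s_n,\qquad\limsup s_k'\le s_k-\delta/2.$$

*Proof.* Let $T$ be the original duration. The new duration is $2\ell T+O(1)$. Gelfand's formula gives

$$\|(M^\ell GM^\ell)^{(j)}\|\le e^{2\ell Ts_j+o(\ell)}.$$

This proves the first claim, because the spectral radius is at most the norm. The second claim follows from multiplicativity of the determinant.

For the third, let $\Pi$ project onto $U$ along $V$, and put $R=\Pi^{(k)}$. This is the spectral projection of $M^{(k)}$ for its simple dominant eigenvalue $\mu$, where $|\mu|=e^{Ts_k}$. Hence

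$$(M^{(k)})^\ell=\mu^\ell R+Y^\ell,\qquad Y=M^{(k)}(I-R),\qquad\rho(Y)=e^{T(s_k-\delta)}.$$

The connector property gives $\operatorname{rank}(\Pi G\Pi)<k$, so $RG^{(k)}R=0$. Every remaining term in the expansion of $(M^\ell GM^\ell)^{(k)}$ contains a factor $Y^\ell$. Therefore

$$\|(M^\ell GM^\ell)^{(k)}\|\le e^{\ell T(2s_k-\delta)+o(\ell)}.\qquad∎$$

### C. Summing over rounds

**Lemma 8.** *If the indices $1,\dots,\kappa-1$ are free, then $\lambda^*\le s_\kappa/\kappa$ for every schedule.*

*Proof.* Run Algorithm 1 from the given schedule, whose partial sums we denote by $s_j^0$. Lemma 7 shows that Step 3 is always possible.

Put $\Psi=\sum_{j=1}^ns_j$. Round $r$ lowers $\Psi$ by at least $\eta/2-n\varepsilon_r\ge\eta/4$. The exponents are ordered, so $s_j\ge js_n/n$. Also $s_n\ge s_n^0-\eta$ throughout, because $\sum_r\varepsilon_r\le\eta$. Thus

$$\Psi\ge\frac{n+1}2\,(s_n^0-\eta),$$

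and the algorithm stops after finitely many rounds.

When it stops, $s_\kappa\le s_\kappa^0+\eta$ and the first $\kappa-1$ gaps are at most $\eta$. Hence

$$\lambda_1\le\lambda_\kappa+(\kappa-1)\eta\le\frac{s_\kappa}\kappa+(\kappa-1)\eta\le\frac{s_\kappa^0}\kappa+n\eta.$$

Now apply (2) and let $\eta\to0$. ∎

### D. Completing the proof

If $CB=0$, then $\operatorname{tr}(BKC)=\operatorname{tr}(KCB)=0$. Liouville's formula gives $s_n=\operatorname{tr}A$ for every schedule, so $\lambda_1\ge\operatorname{tr}(A)/n$. Lemmas 6 and 8, with $\kappa=n$, give the matching upper bound on $\lambda^*$. ∎

## Appendix B: Proof of Theorem 2

### A. Reduction to one loop

The next lemma is of a classical type [15]. We include a proof of the form that we need.

**Lemma 9.** *Let $b\ne0$ lie in the range of $B$, and let $c\ne0$ lie in the row space of $C$. Then $(A+BKC,b,c)$ is minimal for all $K$ in a dense open set.*

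*Proof.* We show that the determinant of the controllability matrix of $(A+BKC,b)$ is a nonzero polynomial in $K$. Transposition gives the same for observability, and the lemma follows. We may work over $\mathbb C$. We may also assume that $C$ has full row rank $p$, since deleting dependent rows does not change the set of matrices $BKC$.

If the determinant vanishes at $K$, the Hautus test gives $z\in\mathbb C$ and a row $\xi\ne0$ with

$$\xi b=0,\qquad\xi(zI-A)=\xi BKC. \tag{7}$$

Let $\mathcal L_z$ be the space of rows $\xi$ such that $\xi b=0$ and $\xi(zI-A)$ lies in the row space of $C$.

By observability, the map $(\xi,\psi)\mapsto\xi(zI-A)-\psi C$ is onto. Its kernel has dimension $p$, so $\dim\mathcal L_z\le p$ for every $z$. If $z$ is not an eigenvalue of $A$, then $\mathcal L_z$ consists of the rows $\psi C(zI-A)^{-1}$ with $\psi C(zI-A)^{-1}b=0$. The rational function $C(zI-A)^{-1}b$ is nonzero, again by observability. Thus $\dim\mathcal L_z\le p-1$ for all but finitely many $z$.

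Consequently, the algebraic set

$$\{(z,[\xi])\in\mathbb C\times\mathbb P^{n-1}:\ \xi\in\mathcal L_z\}$$

has dimension at most $p-1$. Fix a point of it. If $\xi B=0$, controllability shows that no $K$ solves (7). Otherwise the solutions form an affine space of dimension $mp-p$.

The matrices $K$ at which the determinant vanishes therefore lie in the projection of an algebraic set of dimension at most $mp-1$. They do not fill $\mathbb C^{m\times p}$. ∎

### B. Completing the proof

Because $B$ or $C$ has rank at least two, we can choose $b$ and $c$ as in Lemma 9 with $cb=0$. For $K_0$ in the dense set of that lemma, restrict attention to closed loops of the form $A+BK_0C+u(t)bc$. Theorem 1 gives

$$\lambda^*\le\frac{\operatorname{tr}A+\operatorname{tr}(K_0CB)}n.$$

Since $CB\ne0$, the right side is a nonconstant affine function of $K_0$. It is unbounded below on any dense set. ∎

## Appendix C: Proof of Theorem 3

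Put $E=bc$ and $P=I-E$. These are complementary projections. Call an index $k\in\{1,\dots,n-1\}$ *positive* if there are a nonzero $v\in\Lambda^k\mathbb R^n$ and a nonzero linear form $w$ with

$$wM^{(k)}v\ge0\qquad\text{for all }M\in\Sigma.$$

We show that a positive index carries an invariant cone, that positive and locked indices coincide, and that all other indices are free.

We use three elementary facts.

- By (5), $\det(sI-A-uE)=\det(sI-A)-u\det(sI-F)$. As $u\to-\infty$, $n-1$ eigenvalues of $A+uE$ tend to the zeros $\zeta_i$. The trace shows that the real part of the last one tends to $-\infty$. Hence the constant schedules $u$ satisfy
$$s_k\to\sigma_k\quad(k<n),\qquad s_n\to-\infty. \tag{8}$$
- Let $Y^{[k]}$ be the derivative of $(e^{\theta Y})^{(k)}$ at $\theta=0$. The map $Y\mapsto Y^{[k]}$ is an irreducible representation of the Lie algebra of all real $n\times n$ matrices. If $Y$ has rank one, then $(I+\alpha Y)^{(k)}=I+\alpha Y^{[k]}$.
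- If $\Pi$ is a projection of rank $k$ with range $U$, then $\Pi^{(k)}=v_0w_0$ with $w_0v_0=1$, and
$$w_0Y^{(k)}v_0=\det(\Pi Y|_U)\qquad\text{for every }Y. \tag{9}$$

### A. No matrix coefficient vanishes identically

**Lemma 10.** *For all $T>0$, $v\ne0$ and $w\ne0$, some $M\in\Sigma_T$ has $wM^{(k)}v\ne0$.*

*Proof.* Suppose not. Put $E_t=e^{-tA}Ee^{tA}$, $Q_t=E_t^{[k]}$ and $w'=w(e^{TA})^{(k)}$. Since the products (3) lie in the closure of $\Sigma_T$,

$$w'(I+\alpha_NQ_{t_N})\cdots(I+\alpha_1Q_{t_1})v=0$$

whenever $N\ge0$, $\alpha_i>-1$ and $0<t_1<\dots<t_N<T$. The coefficient of $\alpha_1\cdots\alpha_N$ gives $w'Q_{t_N}\cdots Q_{t_1}v=0$. By analyticity, this holds for all real $t_1,\dots,t_N$.

The vectors $Q_{t_N}\cdots Q_{t_1}v$ therefore span a nonzero proper subspace $\mathcal W$ that is invariant under every $Q_t$. The set $\mathfrak g=\{Y:Y^{[k]}\mathcal W\subseteq\mathcal W\}$ is a Lie algebra containing every $E_t$, including $E_0=E$. The identities

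$$[E,Y]=EYP-PYE,\qquad[E,[E,Y]]=EYP+PYE$$

show that $\mathfrak g$ contains $EE_tP$ and

$$PE_tE=(ce^{tA}b)\,(Pe^{-tA}b)\,c.$$

For $t$ near $0$ the scalar factor is nonzero, and by controllability the vectors $Pe^{-tA}b$ span $\ker c$. In the basis of (5), $\mathfrak g$ thus contains the matrix units $e_{i1}$ for $i\ge2$. Observability, applied to $EE_tP$, likewise gives $e_{1j}$ for $j\ge2$.

Since $e_{11}=E$ and $[e_{i1},e_{1j}]=e_{ij}-\mathbf 1_{\{i=j\}}e_{11}$, the algebra $\mathfrak g$ contains every matrix. This contradicts irreducibility. ∎

### B. The invariant cone

A cone $\mathcal K$ is *proper* if it is closed and convex, contains no line, and has nonempty interior. Write $Y\preceq Z$ if $(Z-Y)\mathcal K\subseteq\mathcal K$. We use two facts from the Perron–Frobenius theory of proper cones [16, Ch. 1].

- **(PF1)** If $0\preceq Y\preceq Z$, then $\rho(Y)\le\rho(Z)$.
- **(PF2)** If $Y$ maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$, then $\rho(Y)$ is an algebraically simple eigenvalue and exceeds the modulus of every other eigenvalue. It has a right eigenvector in the interior of $\mathcal K$ and a left eigenvector in the dual cone.

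**Lemma 11.** *Let $k$ be positive, and put $Q=E^{[k]}$. Then:*

1. *some proper cone is preserved by $Q$, by $I-Q$, and by $M^{(k)}$ for all $M\in\Sigma$;*
2. *every schedule has $s_k\ge\sigma_k$;*
3. *$A$ splits at $k$, and $\det(\Pi_kM|_{U_k})\ge0$ for all $M\in\Sigma$, where $U_k$ is the range of $\Pi_k$.*

*Proof.* 1) With $v,w$ as in the definition of positivity, let

$$\mathcal K=\{x:\ wM^{(k)}x\ge0\text{ for all }M\in\Sigma\}.$$

This closed convex cone contains $v$. It is preserved by each $M^{(k)}$, because $\Sigma$ is a semigroup. By Lemma 10 it contains no line. By the same lemma the vectors $M^{(k)}v$ span $\Lambda^k\mathbb R^n$, so $\mathcal K$ has nonempty interior.

Kicks are limits of elements of $\Sigma$, so $\mathcal K$ is preserved by $(e^{\theta E})^{(k)}=(I-Q)+e^\theta Q$. Letting $\theta\to-\infty$ shows that $I-Q$ preserves it. Dividing by $e^\theta$ and letting $\theta\to\infty$ shows that $Q$ does.

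2) By part 1, for $\theta\le\theta'$ we have

$$0\preceq(e^{\theta E})^{(k)}\preceq(e^{\theta'E})^{(k)}\preceq e^{\theta'-\theta}(e^{\theta E})^{(k)}.$$

Inequalities between cone-preserving maps can be multiplied. The Lie product formula

$$e^{\tau(A+uE)}=\lim_{\ell\to\infty}\big(e^{\tau A/\ell}e^{\tau uE/\ell}\big)^\ell \tag{10}$$

therefore gives, for schedules $u\le u'$ on $[0,T]$ with monodromies $M_u$ and $M_{u'}$,

$$0\preceq M_u^{(k)}\preceq M_{u'}^{(k)}\preceq e^{\int_0^T(u'-u)}M_u^{(k)}. \tag{11}$$

By (PF1), the value of $s_k$ for any schedule is at least its value for every sufficiently negative constant schedule. Now apply (8).

3) Let $x\ne0$ lie in $\mathcal K$, and let $\omega\ne0$ lie in the dual cone. Lemma 10 and part 1 give a schedule $u$ on $[0,1]$ with $\omega M_u^{(k)}x>0$. Put $u^+=\max(u,0)$. Two applications of (11) give

$$M_u^{(k)}\preceq M_{u^+}^{(k)}\preceq e^{\int_0^1u^+}(e^A)^{(k)}.$$

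Hence $\omega(e^A)^{(k)}x>0$ for all such $x$ and $\omega$, so (PF2) applies to $(e^A)^{(k)}$.

Its dominant eigenvalue is simple and strictly dominant, which means that $A$ splits at $k$. The corresponding spectral projection is $\Pi_k^{(k)}=v_0w_0$, where we can take $v_0$ in $\mathcal K$ and $w_0$ in the dual cone. By (9), $\det(\Pi_kM|_{U_k})=w_0M^{(k)}v_0\ge0$. ∎

### C. Locked and free indices

**Lemma 12.** *An index is positive if and only if it is locked. An index that is not locked is free.*

*Proof.* By Lemma 11 and (9), $k$ is positive if and only if $A$ splits at $k$ and

$$\det(\Pi_kM|_{U_k})\ge0\qquad\text{for all }M\in\Sigma. \tag{12}$$

The products (3) are limits of elements of $\Sigma$. By (10), every element of $\Sigma$ is a limit of such products. So (12) is equivalent to the same inequality for all the products (3).

The projection $\Pi_k$ commutes with $A$. Hence (4) gives

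$$\det(\Pi_ke^{TA}X|_{U_k})=\det(e^{TA}|_{U_k})\,\det(I+D\Gamma),\qquad\Gamma_{ij}=\gamma_k(t_i-t_j).$$

The first factor is positive, and $\Gamma$ is unchanged by translating the times. Put $r_i=1+\alpha_i$. Then (12) says that, for all $t_1<\dots<t_N$, the polynomial

$$\det\big(I-\Gamma+\operatorname{diag}(r)\Gamma\big)=\sum_{J\subseteq\{1,\dots,N\}}q_J\prod_{i\in J}r_i$$

is nonnegative on $(0,\infty)^N$.

This holds if and only if every $q_J\ge0$. For necessity, take $r_i=R$ on $J$ and $r_i=1/R$ off $J$, divide by $R^{|J|}$, and let $R\to\infty$. Expanding by rows shows that $q_J$ is the left side of (6), with $\delta$ the indicator of the complement of $J$. This proves the first claim.

Now suppose that $k$ is not free, and let $(U,V)$ be a pair without a connector. Let $v$ and $v'$ be the wedge products of bases of $U$ and $V$, and define $w(x)=x\wedge v'\in\Lambda^n\mathbb R^n\cong\mathbb R$. Then $wM^{(k)}v$ never vanishes on the connected set $\Sigma$, so it has constant sign. Replacing $w$ by $-w$ if necessary, we see that $k$ is positive, and hence locked. ∎

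### D. Completing the proof

*The optimal rate.* If no index is locked, then every index is free. Lemma 8 with $\kappa=n$, together with (8), gives $\lambda^*=-\infty$.

Otherwise let $\kappa$ be the smallest locked index. All smaller indices are free, so Lemma 8 and (8) give $\lambda^*\le\sigma_\kappa/\kappa$. By Lemma 11, every schedule has $\lambda_1\ge s_\kappa/\kappa\ge\sigma_\kappa/\kappa$. Hence $\lambda^*=\sigma_\kappa/\kappa$.

*Index $1$.* Suppose that $h\ge0$ on $[0,\infty)$. Starting from $x(0)=b$, the output $y=cx$ satisfies

$$\dot y(t)=(a+u(t))\,y(t)+\int_0^th(t-\tau)\,y(\tau)\,\mathrm d\tau,\qquad y(0)=1.$$

As long as $y$ has been positive, $\dot y\ge(a+u)y$. So $y$ never reaches zero. Thus $cMb>0$ for all $M\in\Sigma$, and index $1$ is positive.

Conversely, let index $1$ be positive. The cone $\mathcal K\subset\mathbb R^n$ of Lemma 11 is preserved by $E$, $P$ and $e^{tA}$ for $t\ge0$. It is therefore preserved by

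$$EAP=\lim_{\varepsilon\downarrow0}\frac{Ee^{\varepsilon A}P}\varepsilon,\qquad PAE=\lim_{\varepsilon\downarrow0}\frac{Pe^{\varepsilon A}E}\varepsilon,\qquad\begin{pmatrix}0&0\\0&e^{tF}\end{pmatrix}=\lim_{\ell\to\infty}(Pe^{tA/\ell}P)^\ell.$$

Multiplying the first, third and second of these, in that order, gives $h(t)E$. Since $E\mathcal K\ne\{0\}$ and $\mathcal K$ contains no line, $h(t)\ge0$.

*Index $n-1$.* Under the usual identification of $\Lambda^{n-1}\mathbb R^n$ with $\mathbb R^n$, we have $M^{(n-1)}=(\det M)M^{-\top}$, where $\det M>0$. The matrix $M^{-\top}$ is the monodromy of the minimal plant $(-A^\top,c^\top,b^\top)$ under the schedule $-u$. So index $n-1$ is positive for our plant exactly when index $1$ is positive for that one. The function (5) of that plant is $h(-t)$, and the previous case applies. ∎

## Appendix D: Proof of Theorem 5

Encoding a hard problem in the sign of a trigonometric sum follows an idea of [14]. We add damping so that only index $1$ matters.

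### A. A family of plants

Let $\beta,\varepsilon>0$, and let $\varphi$ be a nonempty finite sum of cosines with distinct positive frequencies and nonzero coefficients. Put

$$h(t)=\beta+e^{-\varepsilon t}\varphi(t).$$

We realize $h$ in the form (5) with $a=0$. The matrix $F$ is block diagonal, with one block $0$ and one block $\left(\begin{smallmatrix}-\varepsilon&\omega\\-\omega&-\varepsilon\end{smallmatrix}\right)$ for each frequency $\omega$. The vector $g$ has a $1$ in the first position of each block, and $d$ carries the corresponding coefficient there.

The transform $\hat h$ has $n-1$ distinct poles. Hence $W$ has degree $n$, and the plant is minimal. Here $\sigma_1=0$, and $\sigma_k<0$ for all $k\ge2$. By Theorem 3,

$$\text{the plant is stabilizable}\iff h(t)<0\text{ for some }t\ge0. \tag{13}$$

### B. NP-hardness

An instance of MAX-CUT asks whether a graph with vertices $1,\dots,\nu$ and $q\ge1$ edges has a cut of size at least $\ell$. A cut of size at least $\lceil q/2\rceil$ always exists, so we may assume $\ell\ge q/2+1$. Set

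$$\beta=2\ell-q-1\ge1,\qquad R=100q,\qquad\varepsilon=1/R,\qquad\varphi(t)=\sum_{\text{edges }\{i,j\}}\cos(R^it)\cos(R^jt).$$

The frequencies $R^j\pm R^i$ with $i<j$ are distinct and positive. The resulting plant is rational and has polynomial size.

If the maximum cut has size $\ell^*$, then the minimum of $\sum_{\text{edges}}x_ix_j$ over $[-1,1]^\nu$ is $q-2\ell^*$.

Suppose that $\ell^*\le\ell-1$. Then $\varphi\ge1-\beta$ everywhere. Since $1-\beta\le0$, it follows that $h\ge1$ on $[0,\infty)$.

Suppose instead that $\chi\in\{0,1\}^\nu$ describes a cut of size at least $\ell$. Take $t=\pi\sum_j\chi_jR^{-j}<1$. Because $R$ is even, $R^it$ lies within $\pi/(R-1)$ of $\pi\chi_i$ modulo $2\pi$. Using also $|\varphi|\le q$, we obtain

$$h(t)\le\beta+(q-2\ell)+\frac{2\pi q}{R-1}+\varepsilon q<-1+0.07+0.01<0.$$

By (13), the plant is stabilizable exactly when $\ell^*\ge\ell$.

### C. No semialgebraic description

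Take $\varphi(t)=\cos t+\cos\omega t$ with $\omega>1$. The plant has order $6$, and its entries are affine in $(\beta,\varepsilon,\omega)$.

Suppose that the stabilizable plants formed a semialgebraic set. By the Tarski–Seidenberg theorem, so would

$$\Omega=\{\omega>1:\ \exists\beta\in(0,2)\ \ \forall\varepsilon>0,\ \text{the plant is not stabilizable}\}.$$

For fixed $\beta>0$, we have $h\ge0$ on $[0,\infty)$ for every $\varepsilon>0$ exactly when $\beta+\varphi\ge0$ there. So (13) gives

$$\Omega=\Big\{\omega>1:\ \inf_{t\ge0}(\cos t+\cos\omega t)>-2\Big\}.$$

This set contains every even integer $\omega\ge2$ and no odd integer. It is not a finite union of points and intervals, which is a contradiction. ∎
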